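# Worst-Case Response Times of DAG Tasks with Node-Level Fixed Priorities Can Be Noncomputable in Dense Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sporadic DAG tasks with integer parameters and constrained deadlines under preemptive global fixed-priority scheduling in dense time. When nodes inherit the priority of their task, the worst-case response times of a schedulable task-set are rational and can be computed exactly. We show that this fails once the node priorities of two tasks may interleave. There is a large constant $m_0$ such that, on any $m\ge m_0$ cores, the worst-case response times of schedulable task-sets are, up to an integer, exactly the limits of bounded computable nondecreasing rational sequences. Two identical implicit-deadline tasks with five priority levels realize each such limit, whether or not nodes may finish early. Consequently schedulability is undecidable, and there is a single task-set whose worst-case response time no algorithm can approach by safe bounds.

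## I. Introduction

A response-time analysis for directed acyclic graph (DAG) tasks returns a safe upper bound, and each new analysis is judged by the pessimism it removes. One expects that enough computation could make the pessimism as small as desired.

Marinho and Petters [1] gave an early analysis of this kind for global fixed-priority (GFP) scheduling. In their model each node has an interval of possible execution requirements and inherits the priority of its task. They close by proposing to study the model in which nodes have their own priorities. This paper determines which numbers, up to an integer, occur as worst-case response times in that model on sufficiently many cores. The answer shows that the expectation above is false.

*a) Related Work:* Further interference bounds for GFP were given by Melani et al. [2], Fonseca et al. [3] and Dinh et al. [4]. He et al. [5] and Ueter et al. [6] used priorities inside a DAG to reduce self-interference. All of these are sufficient analyses. Tasks whose priority varies along their code were analyzed on one processor by González Harbour et al. [7].

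When events occur only at integer times, exact tests can search a finite state space, as Bonifaci and Marchetti-Spaccamela [8] do for sequential tasks. In dense time, Sun and Lipari [9] gave an exact GFP test for sequential tasks and showed that a bounded interval suffices. Section III adapts that idea to DAGs.

The closest negative results concern automata. Reachability is undecidable for timed automata with stopwatches [10]. Fersman et al. [11] and Krčál et al. [12] proved that preemptive schedulability can be undecidable when jobs are released by a timed automaton. Such an automaton supplies a finite control and exact tests on clocks. A sporadic task-set has neither: any release may be postponed, and usually any node may finish early.

Our proof borrows the simulation of machines by piecewise-linear maps [13], [14], and the standard device of storing each value together with its complement. It also uses the effect behind jitter propagation [15]: a late job ends close to the next release of its task. The form of the result follows Hochman and Meyerovitch [16], who characterized the entropies of multidimensional shifts of finite type by one-sided computability.

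*b) This Research:* Call a real number *left-computable* if it is the limit of a computable nondecreasing sequence of rationals. Such a number need not be computable [17], and Chaitin's halting probability is an example [18].

For every left-computable $\omega\in[0,1]$ and every $m\ge m_0$, we construct two identical DAG tasks with integer period and deadline $T$ whose dense-time worst-case response time on $m$ cores is exactly $T-1+\omega$ (Theorem 2). This holds for every choice of minimum execution requirements. Conversely, every finite worst-case response time is left-computable. With inherited priorities, exact analysis is possible (Theorem 1). The constant $m_0$ comes from a universal counter machine, and we do not estimate it.

In the construction, a job stores numbers as the amounts by which its threads are ahead of a nominal timetable. It computes with them through preemptions and hands them to a job of the other task. The main difficulty is that an early completion can falsify this arithmetic. We arrange that the time lost by doing so triples every two jobs, while the resulting error grows more slowly. Falsifying the computation therefore never pays.

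## II. System Model

*a) Task specifications:* A task-set consists of sporadic tasks $\tau_i=\langle G_i,D_i,T_i\rangle$. Here $G_i$ is a DAG, and the deadline $D_i$ and period $T_i$ are positive integers with $D_i\le T_i$. Each node has integer bounds $0\le c_{\min}\le c_{\max}$ on its execution requirement. We call $c_{\max}$ its WCET.

A *scenario* specifies finitely many jobs. Their release times are real, and those of $\tau_i$ are at least $T_i$ apart. Each node of each job has a real execution requirement in $[c_{\min},c_{\max}]$.

A node is *ready* if its job has been released, its parents have completed, and it has not completed. A node with requirement zero completes as soon as it is enabled. We allow several entry nodes, which a dummy parent of WCET zero can merge.

*b) Platform and scheduler specifications:* There are $m$ identical cores and a fixed total priority order on all nodes of all tasks. At every instant the $m$ highest-priority ready nodes run, or all of them if there are fewer. The other ready nodes are *blocked*. Preemption and migration are free. If two jobs of a task overlap, both proceed, and the older instance of a node has priority. This convention matters only after a deadline miss.

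**Definition 1** (Inherited priorities). Priorities are *inherited* if every node of $\tau_i$ outranks every node of $\tau_j$ whenever $i<j$. The order inside each task is arbitrary.

**Definition 2** (Worst-case response time). $R_i$ is the supremum, over all scenarios, of the time between the release and the completion of a job of $\tau_i$. The task-set is *schedulable* if $R_i\le D_i$ for all $i$.

We write $[y]=\min(1,\max(0,y))$. Vectors are compared coordinatewise, and a scalar added to a vector is added to every coordinate. Lipschitz constants refer to the maximum norm.

## III. Exact Analysis with Inherited Priorities

Let $R_i^{(N)}$ be the supremum in Definition 2 restricted to scenarios with at most $N$ jobs.

**Lemma 1** (Bounded scenarios). *For any priority order, $R_i^{(N)}$ is rational and can be computed. Hence $R_i$ is left-computable whenever it is finite.*

*Proof.* Fix the number of jobs of each task and the job under analysis. Fix also an ordering, with ties, of all releases and node completions that is consistent with precedence. There are finitely many choices.

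The ordering determines which nodes are ready, and so which nodes run, between consecutive events. Discard it unless every node either completes when it is enabled or runs just before it completes. The service received by each node is now linear in the event times. These times come from a scenario exactly when they obey the ordering, the periods and the execution bounds.

This is a finite system of rational linear inequalities, some of them strict. The response time is a linear function, bounded by the total work. Its supremum is therefore rational and computable by linear programming. Finally, $R_i^{(N)}$ is nondecreasing in $N$ and tends to $R_i$. ∎

**Theorem 1** (Inherited priorities). *With inherited priorities, schedulability is decidable. If the task-set is schedulable, every $R_i$ is rational and can be computed exactly.*

*Proof.* Suppose that $\tau_1,\dots,\tau_{i-1}$ meet their deadlines in every scenario. Let $J$ be a job of $\tau_i$, released at time $0$, such that all earlier jobs of $\tau_i$ met their deadlines. Put $a_j=-(D_j+\dots+D_{i-1})$ and $a_i=0$. Delete all jobs except $J$ and the jobs of $\tau_1,\dots,\tau_{i-1}$ released in $[a_1,D_i]$.

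By induction on $j<i$, the execution of $\tau_1,\dots,\tau_j$ during $[a_{j+1},D_i]$ is unchanged. Indeed, jobs of $\tau_j$ released before $a_j$ end by $a_{j+1}$ in both scenarios, and later ones see the same higher-priority execution. So the execution of $J$ during $[0,D_i]$ is unchanged.

At most $N=1+\sum_{j<i}(1+\lfloor (D_1+\dots+D_i)/T_j\rfloor)$ jobs remain. Thus $\tau_i$ meets all its deadlines if and only if $R_i^{(N)}\le D_i$, and in that case $R_i=R_i^{(N)}$. Apply Lemma 1 for $i=1,2,\dots$ in turn. ∎

## IV. Encoding a Real Number in a Monotone Recurrence

We now turn to node-level priorities. This section prepares the computation that the jobs will perform.

**Definition 3** (Circuit). A *circuit* is an acyclic network of gates $[y_1+\dots+y_\mu-a]$, with integers $0\le a\le\mu$. An operand is an input, an earlier gate or the constant $1$, and operands may repeat. Each output is a gate of its own.

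A circuit computes a monotone Lipschitz map between unit cubes. If such a map $G$ has Lipschitz constant $L$ and $\delta\ge0$, then
$$v\ge v'-\delta\quad\Longrightarrow\quad G(v)\ge G(v')-L\delta .\tag{1}$$
To see this, compare both sides with $G(\min(v,v'))$.

**Lemma 2** (Universal recurrence). *There are a circuit $F:[0,1]^\ell\to[0,1]^\ell$ and an integer $\lambda\ge1$ such that each iterate $F^j$ is $\lambda(3/2)^j$-Lipschitz, and the following holds.*

*Let $\kappa\ge1$ be the index of a program that lists nondecreasing rationals $\omega_j\in[0,1]$ with limit $\omega$. Let $s\ge2$ be an integer and put $\theta=(1-\omega)2^{-s}$. From $\kappa$ and $s$ one can construct a circuit $I:[0,1]^2\to[0,1]^\ell$, consisting of one layer of $\ell$ gates with at most $\kappa+s$ operands each. For $\varepsilon\in[0,1]$, the first two coordinates of $F^t(I(\varepsilon,1-\varepsilon))$ have the form $c_t$ and $1-c_t$, where:*

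*(a) for all $\varepsilon$ and $t$, we have $c_t\ge\min(1,\theta+\varepsilon)$ and $c_{t+1}\le c_t+2\varepsilon$;*

*(b) for every $\theta'>\theta$ there are $\varepsilon\in(0,1)$ and $t\le N$ with $c_t<\theta'$ and $c_N=1$.*

*Proof.* **A counter machine.** Each instruction of a counter machine either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Such machines are universal [19]. Hence one fixed machine, started with $\kappa$ and $s$ in two counters, runs forever and produces integer pairs $(p,p')$ with $p'\ge2$ and $p/p'=2(1-\omega_j)2^{-s}$ for $j=1,2,\dots$.

Add counters $P$ and $Q$, starting at $1$ and $0$. After each step of the original machine, add $p$ to $P$ and then $p'$ to $Q$. Use a stored copy of the latest pair, or $(1,2)$ before the first pair appears. Since $p/p'\ge2\theta$, at all times
$$P\ge2\theta Q+1.\tag{2}$$

After $n$ such rounds, $Q\ge2n$ and $P\le1+Q/2$, and no other counter has exceeded $\kappa+s+n$. So at the end of every sufficiently late round, no counter has ever exceeded the current value of $Q$. At these moments $P/Q\to2\theta$, because $p/p'\to2\theta$ and $Q\to\infty$.

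**A piecewise-linear simulation.** On $[0,1]$ put $y\oplus y'=[y+y']$, $y\odot y'=[y+y'-1]$ and $\neg y=1-y$. These operations express
$$y\ominus y'=y\odot\neg y',\qquad \min(y,y')=y\ominus(y\ominus y'),\qquad \max(y,y')=y'\oplus(y\ominus y').$$

The state has a coordinate $b$ for each instruction, equal to $\varepsilon$ for the current instruction and $0$ for the others. It has a coordinate $\hat X=[\varepsilon X]$ for each counter $X$. It also has a coordinate $o$, the largest value that any $\hat X$ has taken, and the coordinate
$$c=\max\bigl(\hat P\oplus\neg(\hat Q\oplus\hat Q),\ o\odot o\bigr).$$

One step is a map $\Psi$ defined as follows. An increment instruction passes its $b$ to its successor and adds it to its counter. A test of $X$ passes $b\ominus\hat X$ to its zero branch. It passes $\min(b,\hat X)$ to its other branch and subtracts that amount from $\hat X$. Sums use $\oplus$ and differences use $\ominus$. Then $o$ and $c$ are updated.

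The simulation is faithful up to and including the first state with $o=1$. From that state on, $c=1$. While $o<1$, Eq. (2) gives
$$c\ge\bigl[\varepsilon+2\theta\varepsilon Q+\max(0,1-2\varepsilon Q)\bigr]\ge\min(1,\theta+\varepsilon).$$
A step from such a state changes at most one $\hat X$, and changes it and $o$ by at most $\varepsilon$. So $c$ rises by at most $2\varepsilon$. This proves (a) for $\Psi$.

For (b), take a late round that ends with counter values $P^*$ and $Q^*$, and let $\varepsilon=1/(2Q^*)$. At that moment $o=1/2$ and $c=P^*/(2Q^*)<\theta'$. Since $Q$ is unbounded, $o$ and $c$ later reach $1$.

**Monotonicity and slow growth.** Carry the complement of every value along with it, using $\neg(y\oplus y')=\neg y\odot\neg y'$ and its dual. This gives a circuit $\Phi$ with $\Phi(v,1-v)=(\Psi(v),1-\Psi(v))$. List $c$ and $1-c$ first. Let the integer $\lambda\ge1$ be a Lipschitz constant of $\Phi$, choose $M\ge1$ with $(3/2)^M\ge\lambda$, and define
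$$F(v^1,\dots,v^M)=(\Phi(v^M),v^1,\dots,v^{M-1}).$$
The iterate $F^j$ applies $\Phi$ at most $\lceil j/M\rceil$ times to each component, which gives the Lipschitz bound.

Let $I$ produce $M$ copies of the initial state and its complement. Each coordinate is $0$, $1$, $[\mu\varepsilon]$ or $[\mu(1-\varepsilon)-(\mu-1)]$ with $1\le\mu\le\kappa+s$, and so is a single gate. After $t$ applications of $F$, the first component has made $\lceil t/M\rceil$ steps of $\Phi$. Hence (a) and (b) carry over. ∎

## V. DAG Tasks that Run Programs

### A. Programs and their DAGs

A *program* uses $K$ registers, whose values $x_p$ are meant to start at $0$. One register, $e$, holds the result. There are four kinds of instruction.

| Instruction | Intended effect |
|---|---|
| $\mathrm{MIN}(k,i,a)$, with $a\in\{0,1\}$ | $x_k\leftarrow\min(x_k,x_i)+a$ |
| $\mathrm{ADD}(k,i,j,a)$, with integer $a\ge0$ | $x_k\leftarrow x_k+[x_i-x_j-a]$ |
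| $\mathrm{RECV}(k)$ | receive $x_k$ from the other task |
| $\mathrm{SEND}(i)$ | offer $x_i$ to the other task |

Register $k$ is the *target*. A program consists of $q$ RECVs, then $g\ge3$ *computing* instructions (MIN or ADD), then $q$ SENDs. The second and the last computing instructions are MINs. We put $\nu=2q+g$ and $B=\nu+1$, and require $a\le\nu$ in every ADD.

Assume $m\ge14K+56$ and let $u=\lfloor m/7\rfloor+1$. Then
$$6u+2K+2\ \le\ m\ \le\ 7u-1.\tag{3}$$

The DAG is made of *blocks*. The nodes of a block have the same WCET, priority level, parents and children. A block is either *thin*, with one node, or *wide*, with $u$ or $4u$ nodes. It is *active* while at least one of its nodes is ready. Each block has a *nominal interval*, measured from the release of its job. Level 1 is the highest priority, and the order within a level is fixed but arbitrary.

Let $A$ be an integer chosen below, and put $h=4A$ and $T=2h$. Instruction $t$ has a nominal time $\sigma_t$:

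- the $p$-th RECV has time $A+4Bp$;
- the $p$-th computing instruction has time $h+4B(p-1)$ if $p<g$, and time $h+A$ if $p=g$;
- the $p$-th SEND has time $h+A+4Bp$.

Register $p$ is read at nominal time $\sigma_{t,p}=\sigma_t$, with one exception. In $\mathrm{ADD}(k,i,j,a)$, the registers $p\in\{i,k\}\setminus\{j\}$ are read at $\sigma_{t,p}=\sigma_t-B$.

For each instruction $t$ and register $p$ there are blocks $W_{t,p}$ and $Z_{t,p}$, which form one chain per register. In the table, "len" is the length of the nominal interval.

| Block | Nodes | Level | Nominal interval | WCET | Parents |
|---|---|---|---|---|---|
| $W_{t,p}$ | 1 | 1 | $[\sigma_{t-1}+2B,\ \sigma_{t,p}]$ | len | $Z_{t-1,p}$ |
| $Z_{t,p}$, $p$ not a target | 1 | 1 | $[\sigma_{t,p},\ \sigma_t+2B]$ | len | $W_{t,p}$ |
| $Z_{t,k}$ of a MIN | 1 | 1 | $[\sigma_{t,k},\ \sigma_t+2B]$ | len $-\,a$ | $W_{t,k},W_{t,i}$ |
| $Z_{t,k}$ of an ADD (*victim*) | $u$ | 3 | $[\sigma_{t,k},\ \sigma_t+2B]$ | len $-\,1$ | $W_{t,k}$ |
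| $Z_{t,k}$ of a RECV (*victim*) | $u$ | 5 | $[\sigma_{t,k},\ \sigma_t+2B]$ | len $-\,1$ | $W_{t,k}$ |
| *window* of an ADD or RECV | $u$ | 1 | $[\sigma_t,\ \sigma_t+1]$ | len | $W_{t,j}$ |
| *probe* of an ADD or SEND | $u$ | 1 | $[\sigma_{t,i},\ \sigma_t+a+1]$ | len | $W_{t,i}$ |
| *head* | $4u$ | 2 | $[0,\ A]$ | $4Bg$ | none |
| *tail* | $4u$ | 4 | $[h+A+2B,\ h+2A+2B]$ | $4B(q+1)$ | all $Z_{q+g,p}$ |
| *exit* | 1 | 1 | $[T-1,\ T+\eta]$ | len | $W_{\nu+1,e}$ |

For a RECV take $j=k$, and for a SEND take $a=0$. The blocks $W_{1,p}$ have nominal start $0$ and no parents. Register $e$ has one more block $W_{\nu+1,e}$, with $\sigma_{\nu+1,e}=T-1$. The parameter $\eta\in[0,1]$ is rational, and time will be rescaled at the end to make all WCETs integers.

*Stage $t$* consists of the blocks $Z_{t,p}$ and the window and probe of instruction $t$, where present. We add *sequencing edges*:

- from the head to every block of stage 1;
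- from every block of a stage to every block of the next stage;
- from the tail and every block of stage $\nu$ to the exit.

Let $uV$ be the total WCET of the wide nodes. It does not depend on $A$, and we set $A=3V$. In particular $A\ge4Bg$ and $A\ge4B(q+1)$, so consecutive times $\sigma_t$ differ by at least $4B$. Along every edge, the nominal end of the parent is at most the nominal start of the child. Along a sequencing edge, the gap is at least $B$.

The task-set consists of two copies of this DAG, each with period and deadline $T$. Unless stated otherwise, execution requirements are arbitrary between zero and the WCET.

### B. Timing analysis of one job

**Lemma 3** (Sources of blocking). *In every scenario:*

1. *Every block completes by its nominal end.*
2. *No node of level 1 is ever blocked.*
3. *A node of an ADD victim is blocked only while the window and probe of its stage and a head of the other task are all active.*
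4. *A node of a RECV victim is blocked only while the window of its stage and a SEND probe of the other task are both active.*

*Proof.* Let $t^*$ be the first instant at which claim 1 fails, or $\infty$ if there is none. Before $t^*$, each task has at any time at most one job with active blocks other than the exit. So at most $2K+2$ thin nodes are ready.

By precedence, the ready wide nodes of a task lie in one of four groups:

- the head ($4u$ nodes);
- a RECV stage ($2u$ nodes);
- an ADD stage ($3u$ nodes);
- the tail and one SEND probe ($5u$ nodes).

By Eq. (3), a node is blocked only if more than $6u$ wide nodes at its priority level or above are ready.

At most $4u$ wide nodes of level 1 are ready, which gives claim 2. For an ADD victim, its own task contributes at most $3u$ wide nodes. The other task contributes at most $4u$ at levels 1 to 3, and more than $3u$ only through its head. So that head is active and the victim's own stage contributes more than $2u$, which gives claim 3. For a RECV victim, the other task must contribute more than $4u$ and its own stage more than $u$, which gives claim 4.

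It remains to show that $t^*=\infty$. A window is active for at most one time unit, so a victim node is blocked for at most one unit. While a head or tail node is blocked, at least $u$ wide nodes of the other task run. At most two jobs of that task execute wide nodes within $T$ time units after the node's job is released. So the node is blocked for at most $2V$, and its own WCET is at most $V$.

Thus, up to $t^*$, execution plus blocking never exceeds the nominal length of a block. A block whose nominal end is $t^*$ is enabled by its nominal start, and therefore completes by $t^*$. Hence $t^*$ cannot be finite. ∎

**Definition 4** (Register value). In a job released at $r$, the value of register $p$ *read by* instruction $t$ is
$$\min\bigl(B,\ r+\sigma_{t,p}-\text{completion time of }W_{t,p}\bigr).$$
It is also called the value *after* instruction $t-1$.

Values lie in $[0,B]$ by Lemma 3. The gaps on sequencing edges give the following fact.

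> **(E)** Let $x$ be the least value among the $W$-parents of a stage block or of the exit. That block is enabled at least $x$ time units before its nominal start, and exactly $x$ units before if $x<B$.

Write $e(J)$ for the value of $e$ after the last instruction of job $J$. By (E),
$$\text{response time of }J\ \le\ T+\eta-e(J).\tag{4}$$

For a victim, let $\beta\in[0,1]$ be the longest total time for which one of its nodes is blocked.

**Lemma 4** (One-sided errors). *In every scenario, an instruction decreases no register other than its target. If it reads values $x_p$, the target's value after it is at least $\min(B,y)$, where*
$$y=\min(x_k,x_i)+a\ \text{ for MIN},\qquad y=x_k+1-\beta\ \text{ for ADD and RECV}.$$
*For an ADD, $1-\beta\ge[x_i-x_j-a]$.*

*Proof.* The first two claims follow from (E) and the WCETs, since thin nodes are never blocked. The last is trivial if $x_j=B$. Otherwise, measured from the release, the window opens at exactly $\sigma_t-x_j$, and the probe completes by $\sigma_t+a+1-x_i$. Lemma 3 then gives $\beta\le[1-(x_i-x_j-a)]$. ∎

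**Lemma 5** (Execution at the WCET). *Suppose that every node executes for its WCET. Then Eq. (4) is an equality, registers other than the target keep their values, and every MIN has its intended effect. Moreover:*

1. *An ADD has its intended effect if all nodes of a head of the other task are ready throughout its window. It adds $1$ if no such head is active during its window.*
2. *A RECV adds $1$ minus the time during which its window overlaps SEND probes of the other task.*

*Proof.* Values start at $0$ and rise by at most $1$ per instruction, so they stay below $B$ and (E) is exact. This proves the opening claims. It also shows that an ADD or RECV adds exactly $1-\beta$.

Measure time from the release. The victim, and the probe of an ADD, are enabled by the time the window opens, because their registers either equal $j$ or are read $B$ units earlier. No victim node completes before $\sigma_t+B$. So all victim nodes are ready throughout the window.

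Consider an ADD whose window is covered by a fully ready head. While window and probe overlap, $7u$ nodes of levels 1 to 3 are ready, and the lowest victim node ranks last among them. By Eq. (3) it is blocked. By Lemma 3, no victim node is blocked at other times. Hence $\beta=[1-(x_i-x_j-a)]$, as required. If no head is active, Lemma 3 gives $\beta=0$.

A tail is enabled between $h+A+B$ and $h+A+2B$ after its job's release. All its nodes then stay ready for at least $4B(q+1)$, which covers every SEND probe of that job. So whenever a RECV window overlaps a SEND probe of the other task, $7u$ wide nodes are ready, and the same argument applies. ∎

## VI. Passing the Computation from Job to Job

### A. The program

Take $F$ and $I$ from Lemma 2. Write $\mathrm{MAX}(k,i)$ for $\mathrm{ADD}(k,i,k,0)$. Its intended result is $\max(x_k,\min(x_i,x_k+1))$. By Lemma 4, its actual result is always at least $\max(x_k,\min(x_i,1))$.

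The program below has $q=\ell+2$. From now on the name of a register also denotes its value.

1. RECV into $X_1,\dots,X_\ell,\rho,z$, in this order.
2. $\mathrm{ADD}(z,z,z,0)$. We call this instruction the *check*.
3. Using instructions $\mathrm{MIN}(k,k,1)$, raise the registers $\mathit{one}$, $\mathit{two}$ and $\phi$ to $1$, $2$ and $2$.
4. $\mathrm{ADD}(w,\mathit{two},z,0)$; $\mathrm{MIN}(\phi,z,0)$; $\mathrm{MIN}(\phi,w,0)$.
5. $\mathrm{ADD}(\bar\rho,\mathit{one},\rho,0)$.
6. Evaluate $F(X)$ into $Y_1,\dots,Y_\ell$, and $I(\rho,\bar\rho)$ into $Y'_1,\dots,Y'_\ell$. Each gate $[y_1+\dots+y_\mu-a]$ has two new registers, a sum $S$ and an output $O$. It runs $\mathrm{ADD}(S,y_i,\phi,0)$ for each operand, and then $\mathrm{ADD}(O,S,\phi,a)$. The constant $1$ is read from $\mathit{one}$.
7. For each $p$: $\mathrm{MAX}(Y_p,z)$; $\mathrm{MAX}(Y'_p,w)$; $\mathrm{MIN}(Y_p,Y'_p,0)$.
8. $\mathrm{MAX}(\rho,z)$; $\mathrm{MIN}(\rho,Y_1,0)$.
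9. $\mathrm{MAX}(e,\rho)$; $\mathrm{MAX}(e,Y_2)$; $\mathrm{MAX}(e,\phi)$; $\mathrm{MIN}(e,e,0)$.
10. SEND $Y_1,\dots,Y_\ell,\rho,\phi$, in this order.

The number of gates does not depend on $\kappa$ or $s$. Hence $K$ is an absolute constant, and we define $m_0=14K+56$.

In the intended run, a job with a predecessor has $z=0$ and $w=1$, and it applies $F$. A job without one has $z=2$ and $w=0$, and it starts from $I$. In both cases step 4 makes $\phi=0$, and $\phi$ serves as the job's time reference. The register $\rho$ keeps the least value of $c_t$ seen so far.

For a job $J$ in an arbitrary scenario, define:

- its *drift* $d(J)$, the value of $\phi$ read by $\mathrm{MAX}(e,\phi)$;
- the vector $Y(J)$ of the values $\min(1,Y_p)$ after step 7;
- the value $\rho(J)$ of $\rho$ after step 8.

By step 9,
$$e(J)\ge\min\bigl(1,\max(\rho(J),Y_2(J),d(J))\bigr).\tag{5}$$

Suppose $d(J)<1$, and let $z^*$ be the value of $z$ read by the ADD of step 4. Call $J$ *fresh* if $z^*>1$, and *linked* otherwise. In a linked job that ADD makes $w\ge1$. Since $\phi$ does not decrease after step 4, we get $d(J)\ge\min(z^*,1)$, and therefore $z^*\le d(J)$.

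### B. Analysis of a handover

The next lemma uses the minimum inter-arrival time to show that a linked job must have a well-aligned predecessor.

**Lemma 6** (Handover). *Let $J$ be linked and released at $r$. Then the other task has a job $J^-$, its* predecessor, *released at a time $r^-$ such that $\alpha=r-r^--h$ satisfies*
$$|\alpha|\le d(J),\qquad d(J^-)\le d(J),\qquad 2d(J^-)+\alpha\le d(J).\tag{6}$$
*If $p<q$ and the $p$-th SEND of $J^-$ reads $y$, then the $p$-th RECV of $J$ leaves a value of at least $\min(1,y+\alpha)$.*

*Proof.* Let $z_0$, $z_1$ and $z_2$ be the values of $z$ before the last RECV, after it, and after the check. Then
$$0\le z_0\le z_1\le z_2\le d(J)<1.$$
By Lemma 4, both instructions have $\beta>0$.

**The last RECV.** Its window meets a SEND probe of some job $J^-$ of the other task. This job is unique, since SEND probes end within $6A$ of their job's release and $T=8A$.

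Let $f\ge d(J^-)$ be the value of $\phi$ read by the last SEND of $J^-$. Stages run in order, so all probes of $J^-$ complete by $r^-+h+\sigma_q+1-f$. The window opens at $r+\sigma_q-z_0$. Hence $\beta\le1-(\alpha+f-z_0)$, and Lemma 4 gives
$$z_1\ge\alpha+f.\tag{7}$$

**The check.** The heads of $J^-$ and of earlier jobs of its task have already completed. So the victim is blocked only after a later release of that task, which occurs no earlier than $r^-+T=r+h-\alpha$. The window closes by $r+h+1-z_1$. Hence $\beta\le1-z_1+\alpha$, and
$$z_2\ge2z_1-\alpha.\tag{8}$$

Eqs. (7) and (8) give $-z_2\le\alpha\le z_1$ and $z_2\ge f+z_1\ge2f+\alpha$. This proves Eq. (6), and also that $f<1$.

**The other RECVs.** Let the $p$-th RECV read $x$. If $x\ge1$ there is nothing to prove. Otherwise its window opens at $r+\sigma_p-x$ and lies within distance $2$ of $r^-+h+\sigma_p$. The only SEND probes of the other task that can be active there are those of $J^-$.

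In the stage of the $p$-th SEND of $J^-$, the $Z$-block of $\phi$ completes at most $f$ units before its nominal end. Otherwise the last SEND would read more than $f$. By the sequencing edges, later probes are enabled no earlier than $r^-+h+\sigma_p+2B-1$, so they miss the window.

The first $p$ SEND probes complete by $r^-+h+\sigma_p+1-y$. Hence $1-\beta\ge[\alpha+y-x]$, and $x+1-\beta\ge\min(1,y+\alpha)$. ∎

**Lemma 7** (One step of the recurrence). *There is an absolute integer constant $C_0$ such that the following holds with $C=C_0+\kappa+s$. If $J$ is fresh, then for some $\varepsilon\in[0,1]$,*
$$Y(J)\ge I(\varepsilon,1-\varepsilon)-C\,d(J),\qquad\rho(J)\ge Y_1(J).$$
*If $J$ is linked, then*
$$Y(J)\ge F(Y(J^-))-C\,d(J),\qquad\rho(J)\ge\min\bigl(\rho(J^-)+\alpha,\ Y_1(J)\bigr).$$

*Proof.* Write $d=d(J)$. Throughout step 6 we have $\phi\le d$. Suppose that each of the $\mu$ operands of a gate is at least its ideal value minus $\delta$. By Lemma 4, the output is at least its ideal value minus $\mu\delta+(\mu+1)d$. So, starting from lower bounds on the inputs, evaluating $I$ loses at most $(\kappa+s+1)d$. Evaluating the fixed circuit $F$ loses at most an absolute constant times $d$.

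Let $J$ be fresh, and let $\varepsilon$ be the value of $\rho$ read in step 5, capped at $1$. During step 6, $\rho\ge\varepsilon$ and $\bar\rho\ge1-\varepsilon$. Since $z>1$, steps 7 and 8 raise $Y_p$ and $\rho$ to at least $1$ before taking the minima. Both inequalities follow.

Let $J$ be linked. By Lemma 6, the received vector $X$, capped at $1$, is at least $Y(J^-)-d$. By Eq. (1), this costs at most $2\lambda d$ in the value of $F$. Since $w\ge1$, step 7 raises $Y'_p$ to at least $1$ before taking the minimum. This gives the first inequality. The received $\rho$ is at least $\min(1,\rho(J^-)+\alpha)$, and only the MIN of step 8 can lower it. This gives the second. ∎

## VII. The Worst-Case Response Time

Given $\kappa$, choose $s$ so that
$$2^s\ge4(E+4),\qquad\text{where } E=20\lambda C.$$
This is possible because $C$ is linear in $s$. Since $\theta\le2^{-s}$, we have $(E+4)\theta\le1/4$.

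**Lemma 8** (Upper bound). *In every scenario, every job has response time at most $T+\eta-\theta$.*

*Proof.* By Eq. (4), it suffices to show that $e(J)\ge\theta$. Suppose that $e(J)<\theta$. By Eq. (5), each of $\rho(J)$, $Y_2(J)$ and $d(J)$ is less than $\theta$.

Follow predecessors back from $J$. By Eq. (6), drifts do not increase and release times strictly decrease, so we reach a fresh job. Name the chain $J_0,\dots,J_N=J$, with $J_0$ fresh. Write $d_t=d(J_t)$, and write $\alpha_t$ for the offset $\alpha$ of $J_t$ when $t\ge1$.

**Drift grows geometrically.** The jobs $J_t$ and $J_{t+2}$ belong to the same task, so
$$\alpha_{t+1}+\alpha_{t+2}\ge0.\tag{9}$$
Add the last inequality of Eq. (6) for $J_{t+1}$ and for $J_{t+2}$. This gives $d_{t+2}\ge d_{t+1}+2d_t\ge3d_t$. Therefore
$$d_{N-j}\le\theta\,3^{-\lfloor j/2\rfloor}\le2\theta(3/5)^j.\tag{10}$$

**Errors stay small.** Let $\varepsilon$ be the value that Lemma 7 gives for $J_0$, and put $v_t=F^t(I(\varepsilon,1-\varepsilon))$. Apply $F^{t-i}$ to the vector inequality of Lemma 7 for $J_i$, use Eq. (1), and chain the results for $i=0,\dots,t$:
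$$Y(J_t)\ \ge\ v_t-\sum_{i=0}^t\lambda(3/2)^{t-i}Cd_i\ \ge\ v_t-E\theta(3/5)^{N-t}.\tag{11}$$
The last step uses Eq. (10) and $\sum_{j\ge0}(9/10)^j=10$.

**The ideal values have a margin.** The second coordinate of Eq. (11) at $t=N$ gives $1-c_N<(E+1)\theta\le1/4$. By Lemma 2(a) and $\theta\le1/4$,
$$c_{N-j}-\theta\ \ge\ \max\Bigl(\min\bigl(\tfrac34,\varepsilon\bigr),\ \tfrac12-2\varepsilon j\Bigr)\ \ge\ \frac1{4j+2}.\tag{12}$$
For the last inequality, use the first term if $\varepsilon\ge1/(4j+2)$ and the second otherwise.

**The margin exceeds the error.** Unroll the inequalities for $\rho$ in Lemma 7. For some $t=N-j$,
$$\rho(J)\ge Y_1(J_t)+\alpha_{t+1}+\dots+\alpha_N.$$
Pair the offsets from the end and use Eq. (9). Their sum is at least $0$ if $j$ is even. If $j$ is odd, it is at least $-d_{t+1}\ge-4\theta(3/5)^j$. With Eqs. (11) and (12),
$$\rho(J)\ \ge\ \theta+\frac1{4j+2}-(E+4)\theta(3/5)^j\ \ge\ \theta,$$
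because $(4j+2)(3/5)^j\le4$ for every integer $j\ge0$. This contradicts $\rho(J)<\theta$. ∎

**Lemma 9** (Lower bound). *For either task and every $\theta'>\theta$, there is a scenario in which all nodes execute for their WCETs and a job of that task has response time greater than $T+\eta-\theta'$.*

*Proof.* Take $\varepsilon$ and $N$ from Lemma 2(b). Release jobs $J_{-1},J_0,\dots,J_{N+1}$ alternately from the two tasks, with $J_N$ in the chosen task, at times
$$r_{-1}=-h-4B-\varepsilon,\qquad r_t=th\quad(t\ge0).$$
The periods are respected.

All nodes of a head are ready for at least $4Bg$ time units after its release. In each $J_t$ with $t\le N$, every ADD other than the check has its window inside $[r_t+h+7B,\ r_t+h+4Bg)$. The head of $J_{t+1}$ covers this interval. By Lemma 5, all these ADDs have their intended effect.

**The job $J_{-1}$.** Its RECV windows meet no SEND probe, so it receives $z=1$. Its check window is then $[r_{-1}+h-1,\ r_{-1}+h)$, during which no head is active. So $z=2$, $w=0$ and $\phi=0$.

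**The job $J_0$.** The last probe of $J_{-1}$ occupies $[\sigma_{q-1}-\varepsilon,\ \sigma_{q-1}+1-\varepsilon)$, and its other probes end before this one starts. Thus $J_0$ receives $\rho=\varepsilon$, $z=1$, and some $X\in[0,1]^\ell$. Its check window closes exactly when $J_1$ is released, so again $z=2$, $w=0$ and $\phi=0$. Steps 5 to 8 give $Y(J_0)=I(\varepsilon,1-\varepsilon)$ and $\rho(J_0)=c_0$.

**The jobs $J_1,\dots,J_N$.** If $J_{t-1}$ sends $y\in[0,1]$, its probe overlaps the matching window of $J_t$ for $1-y$ time units, and no other SEND probe meets that window. So $J_t$ receives exactly the values sent, including $z=0$.

The head of $J_{t+1}$ covers the check window $[r_t+h,\ r_t+h+1)$. Hence $z$ stays $0$, and then $w=1$ and $\phi=0$. It follows that $Y(J_t)=F(Y(J_{t-1}))$ and $\rho(J_t)=\min(c_0,\dots,c_t)$.

Since $c_N=1$, we obtain $e(J_N)=\min(c_0,\dots,c_N)<\theta'$. Equality in Eq. (4) completes the proof. ∎

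**Theorem 2** (Prescribed response time). *There is a constant $m_0$ with the following property. Let $m\ge m_0$, and let a program list nondecreasing rationals in $[0,1]$ with limit $\omega$. From $m$ and this program one can construct two sporadic tasks with the same DAG, integer WCETs, five priority levels, and a common integer period and deadline $T$, such that on $m$ cores in dense time*
$$R_1=R_2=T-1+\omega .$$
*If the WCET of the exit node is increased by one in both tasks, then $R_1=R_2=T+\omega$. Both statements hold for every choice of minimum execution requirements and every fixed order within the priority levels.*

*Proof.* Lemma 8 allows all execution requirements between zero and the WCET, while Lemma 9 uses only WCETs. Neither depends on the order within a level. So in all cases $R_1=R_2=T+\eta-\theta$. Take $\eta=0$ for the first statement and $\eta=2^{-s}$ for the second. Multiply all times by $2^s$, and recall that $2^s\theta=1-\omega$. ∎

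**Theorem 3** (Limits of timing analysis). *Fix $m\ge m_0$. With node-level priorities in dense time, the following hold.*

1. *A real number differs by an integer from the worst-case response time of a task in some schedulable task-set if and only if it is left-computable.*
2. *Schedulability of two implicit-deadline DAG tasks is undecidable. This holds when every $c_{\min}$ is zero, and also when every $c_{\min}$ equals $c_{\max}$.*
3. *There is a schedulable set of two tasks whose worst-case response time $R$ is not computable, and no scenario attains $R$. For every algorithm that outputs safe rational upper bounds on $R$, even infinitely many, there is a $\delta>0$ such that all these bounds exceed $R+\delta$.*

*Proof.* Claim 1 follows from Lemma 1 and from Theorem 2 applied to the fractional part of the number.

For claim 2, take any Turing machine. Let $\omega_j=1$ if it halts within $j$ steps, and $\omega_j=0$ otherwise. The second task-set of Theorem 2 is schedulable exactly when the machine does not halt.

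For claim 3, take a left-computable $\omega\in[0,1]$ that is not computable, and use the first task-set. Then $R$ is irrational, whereas every $R_i^{(N)}$ is rational, so no scenario attains $R$. If an algorithm's upper bounds had infimum $R$, we could run it alongside the lower bounds $R_1^{(N)}$ and compute $R$ to any precision. ∎

## VIII. Conclusions

For constrained-deadline DAG tasks in dense time, inherited priorities confine the relevant history of a job to a bounded interval, and exact analysis is possible. Once the priorities of two tasks interleave, jobs can pass information forward indefinitely. On sufficiently many cores, every left-computable number then occurs, up to an integer, as a worst-case response time. Some pessimism is therefore unavoidable in any algorithmic analysis of this model.

The construction needs many cores, parallel nodes and arbitrarily fine release offsets. We leave open the least number of cores for which the result holds, and whether it holds for chains, for partitioned scheduling, or under any restriction on how far priorities interleave.
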